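# On Lie-Bracket Averaging for Hybrid Dynamical Systems with Fast Jumps: Set-Valued Averages and the Critical Switching Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lie-bracket averaging reduces the study of systems with periodic dithers of amplitude $1/\varepsilon$ and frequency $1/\varepsilon^2$ to that of a time-invariant system. Abdelgalil and Poveda developed this method for hybrid inclusions whose jump dynamics do not depend on $\varepsilon$. We extend their closeness and stability theorems to hybrid inclusions driven by an exogenous automaton that can make on the order of $1/\varepsilon$ jumps per unit time. The automaton may be set-valued and aperiodic, provided that it is well-posed, compact, and unable to jump forever without flowing. The resulting average is set-valued and contains a drift, created by the jumps, that is absent from the Lie-bracket formula. For average dwell-time switching with Lipschitz data, a class that contains the earlier one, we also prove the converse: asymptotic stability of the average is equivalent to robust semi-global practical asymptotic stability. In this class the Lie-bracket formula, convexified over the modes, remains valid at all switching rates $o(1/\varepsilon)$. For unconstrained systems with mode-dependent dithers, no well-posed average exists at rates much larger than $1/\varepsilon$. Two extremum seeking problems illustrate the results.

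## 1. Introduction

Lie-bracket averaging is a basic tool for systems that oscillate with large amplitude and high frequency [12], and it underlies many extremum seeking (ES) algorithms [8]. For differential equations, recent work has addressed global estimates [2], higher-order brackets [14], and nonsmooth vector fields [5]. For hybrid dynamical systems (HDS), first-order averaging was established by Teel and Nešić [16], and second-order averaging by Abdelgalil and Poveda [1]. The latter consider flows of amplitude $\varepsilon^{-1}$ that are periodic in two clocks with speeds $\varepsilon^{-1}$ and $\varepsilon^{-2}$. They prove that each solution is close to a solution of an average HDS, and that asymptotic stability of the average implies practical stability. These theorems have since been applied to synergistic and event-triggered control [3, 4].

In [1], the jump dynamics are fixed before $\varepsilon$ is chosen, so a switching signal must be slow compared with both clocks. Faults and adversaries need not respect this separation. Moreover, the theorems of [1] go in one direction only, and they leave open whether stability of the average is necessary.

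Several earlier works come close to these questions. Wang, Teel and Nešić [17] average over a hybrid boundary layer, at first order. Labar, Ebenbauer and Marconi [13] study Lie-bracket ES with periodically interrupted measurements. Suttner and Dashkovskiy [15] design schemes that avoid the amplification of disturbances by large dithers. Chitour, Haidar, Mason and Sigalotti [7] bound the effect of fast switching on singularly perturbed linear systems. To our knowledge, no second-order averaging theorem for HDS allows the jump rate to grow as $\varepsilon\to0^+$. This paper makes the following contributions:

(a) We replace the intermediate clock of [1] by any compact, well-posed hybrid automaton that runs at speed $\varepsilon^{-1}$, has a complete solution, and cannot jump forever without flowing. We construct a set-valued second-order average and prove closeness of solutions and robust practical stability (Theorems 1 and 2). The two main theorems of [1] correspond to an automaton that is a single clock.

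(b) For average dwell-time switching with Lipschitz data, we show that this average is exact (Theorem 3). Each of its solutions is approximated by the original system under arbitrarily small perturbations, and no perturbation is needed for unconstrained systems. Hence its asymptotic stability is necessary and sufficient for robust practical stability. This converse also applies to the systems of [1].

(c) In the same class, we identify $1/\varepsilon$ as the critical switching rate (Theorem 4). Below it, the convex hull of the Lie-bracket averages of the modes is a valid average. Now let the dither depend on the mode. At rate $\lambda/\varepsilon$ the exact average is strictly larger for every $\lambda>0$, if two switches may occur in quick succession. Above that rate, unconstrained systems have no well-posed average.

(d) We compute the exact switching rate that a scalar ES law with a quadratic cost tolerates. We also show that the source-seeking controller of [1] can be defeated by spoofing that is active for only a fraction $O(\varepsilon)$ of the time.

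The proofs build on three known ideas. The near-identity change of variables is classical. The comparison with an inflated average system, and the accompanying localization argument, come from [16, 1]. Defining an average through long-run velocities of a frozen fast system, and realizing it by concatenation, comes from singularly perturbed control [9, 11]. The new ingredient is the fast system itself, in which the phase of the dither at each jump acts as a free control.

Section 2 collects preliminaries, and Section 3 explains the mechanism through an example. Sections 4 and 5 state the main results and the applications. All proofs are in Section 6.

## 2. Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $\operatorname{con}$ for the convex hull. A set-valued map on a closed set is outer semicontinuous (OSC) if its graph is closed, and locally bounded (LB) if it maps bounded sets to bounded sets. Functions of class $\mathcal{KL}$ are taken to be continuous.

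The mean of a $T_2$-periodic function of $\sigma$ is denoted by $\mathsf M[\cdot]$. If $\psi(s,\sigma)$ is continuous and $T_2$-periodic in $\sigma$, then, uniformly in $\sigma_0$,
$$\lim_{\varepsilon\to0^+}\int_a^b\psi(s,\sigma_0+s/\varepsilon)\,ds=\int_a^b\mathsf M[\psi(s,\cdot)]\,ds.\tag{1}$$
For a periodic, OSC, bounded map $E(\sigma)$ with nonempty convex values, $\mathsf M[E]$ is the set of means of its measurable selections. This set is nonempty, compact and convex, and its support function is the mean of the support functions of the sets $E(\sigma)$ [6].

### 2.2 Hybrid Dynamical Systems

**Model.** We use the framework of [10]. An HDS $\mathcal H=(C,F,D,G)$ is given by
$$\theta\in C,\quad\dot\theta\in F(\theta);\qquad\theta\in D,\quad\theta^+\in G(\theta).$$
It satisfies the *basic conditions* if $C$ and $D$ are closed, $F$ and $G$ are OSC, LB and nonempty-valued on $C$ and $D$ respectively, and $F$ has convex values. This is what we mean by well-posed. For $\delta\ge0$, the *$\delta$-inflation* $\mathcal H_\delta$ has data $C_\delta=C+\delta\mathbb B$, $D_\delta=D+\delta\mathbb B$, and
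$$F_\delta(\theta)=\overline{\operatorname{con}}\,F((\theta+\delta\mathbb B)\cap C)+\delta\mathbb B,\qquad G_\delta(\theta)=G((\theta+\delta\mathbb B)\cap D)+\delta\mathbb B.\tag{2}$$

**Properties of solutions.** Solutions are hybrid arcs $\theta(t,j)$, where $t$ is the flow time and $j$ counts the jumps. They need not be maximal. Two arcs $\theta_1,\theta_2$ are *$(T,\rho)$-close* if, for each $(t,j)\in\operatorname{dom}\theta_1$ with $t+j\le T$, there is $(s,j)\in\operatorname{dom}\theta_2$ with $|t-s|\le\rho$ and $|\theta_1(t,j)-\theta_2(s,j)|\le\rho$, and vice versa.

**Stability notions.** Let $\mathcal A$ be a nonempty compact subset of an open set $\mathcal B_{\mathcal A}$. A *proper indicator* is a continuous function $\omega:\mathcal B_{\mathcal A}\to\mathbb R_{\ge0}$ with compact sublevel sets that vanishes exactly on $\mathcal A$. The set $\mathcal A$ is *uniformly asymptotically stable* (UAS) with basin $\mathcal B_{\mathcal A}$ if, for each such $\omega$, there is $\beta\in\mathcal{KL}$ for which all solutions from $\mathcal B_{\mathcal A}$ stay in $\mathcal B_{\mathcal A}$ and satisfy, with $\nu=0$,
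$$\omega(\theta(t,j))\le\beta(\omega(\theta(0,0)),t+j)+\nu\qquad\forall(t,j)\in\operatorname{dom}\theta.\tag{3}$$

We use three facts that hold under the basic conditions.

- **(P1)** [10, Thms. 6.1, 6.8] A uniformly bounded sequence of solutions has a subsequence whose graphs converge to the graph of a solution.
- **(P2)** [10, Lemma 6.16, Prop. 6.34] Suppose that no solution from a compact set $K_0$ escapes in finite time, and let $T,\rho>0$. The points reached from $K_0$ with $t+j\le T$ form a bounded set. For some $\delta>0$, every solution of $\mathcal H_\delta$ from $K_0+\delta\mathbb B$ is $(T,\rho)$-close to a solution of $\mathcal H$ from $K_0$.
- **(P3)** [10, Thm. 7.12, Lemma 7.20] A stable, locally attractive compact set is UAS on its basin of attraction. If $\mathcal A$ is UAS with functions $(\omega,\beta)$, then for each compact $K_0\subset\mathcal B_{\mathcal A}$ and $\nu>0$ there is $\delta>0$ such that (3) holds for all solutions of $\mathcal H_\delta$ from $K_0$.

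## 3. Motivational Example

Consider the source-seeking vehicle of [1, Sec. 3]. With heading $\mathbf e(\tau_1)=(\cos\tau_1,-\sin\tau_1)$, its position $x\in\mathbb R^2$ satisfies
$$\dot x=\varepsilon^{-1}\mathbf e(\tau_1)\cos(\tau_2+qJ(x)),\qquad\dot\tau_1=\varepsilon^{-1},\qquad\dot\tau_2=\varepsilon^{-2}.\tag{4}$$
The measurement of the cost $J$ is correct when $q=1$, lost when $q=0$, and spoofed when $q=-1$. An interval of length $t$ contains at most $N_\circ+\eta_1t$ switches, and at most $T_\circ+\eta_2t$ units of time with $q\ne1$. For strongly convex $J$ with Lipschitz gradient, fixed $\eta_1$, and small $\eta_2$, the minimizer is practically stable [1, Prop. 2].

Between switches, the slowly varying quantity is the center of the oscillation,
$$\xi=x-\varepsilon\,\mathbf e(\tau_1)\sin(\tau_2+qJ(x)).$$
At a switch $x$ is continuous, but $\xi$ is not. A switch from $q=1$ to $q=-1$ at $\tau_2\equiv0$ moves $\xi$ by $2\varepsilon\,\mathbf e\sin J$. Switching back at $\tau_2\equiv\pi$ moves it by $2\varepsilon\,\mathbf e\sin J$ again. Thus an attack that lasts $\pi\varepsilon^2$ causes a displacement of order $\varepsilon$.

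Such displacements are negligible when $\eta_1$ is fixed. When $\eta_1$ is of order $1/\varepsilon$, they add up to a drift of order one, although switches still occur in a vanishing fraction of the dither periods. The average constructed next includes this drift, and Proposition 3 returns to the example.

## 4. Second-Order Averaging for Hybrid Dynamical Systems with Fast Jumps

### 4.1 The Average System

Let $\theta=(x,z)\in\mathbb R^{n_1}\times\mathbb R^{n_2}=\mathbb R^n$. We consider
$$\mathcal H_\varepsilon:\quad\begin{cases}\theta\in C,&\dot\theta\in\varepsilon^{-1}\phi_1(\theta,y,\tau_2)+F(\theta,y,\tau_2),\\ \theta\in D,&\theta^+\in G(\theta).\end{cases}\tag{5}$$
Here $\tau_2=\tau_2(0)+t/\varepsilon^2$, and $y=y(t/\varepsilon)\in\mathbb R^m$ is generated by the automaton
$$y\in C_y,\quad y'\in\Psi(y);\qquad y\in D_y,\quad y^+\in\Gamma(y),\tag{6}$$
where the prime denotes differentiation in $s=t/\varepsilon$.

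A *solution of $\mathcal H_\varepsilon$* is a hybrid arc $\theta$ that satisfies (5) for some $\tau_2(0)$ and some solution $y$ of (6) defined up to the relevant times. The index $j$ counts only the jumps of $\theta$. Consequently, a horizon $t+j\le T$ can contain on the order of $T/\varepsilon$ jumps of $y$.

We write $\mathcal H_{\varepsilon,\delta}$ for the system obtained by inflating $C$, $D$, $G$ and $F(\cdot,y,\tau_2)$ as in (2). The function $\phi_1$ and the automaton are not inflated.

**Assumption 1.** The automaton (6) satisfies the basic conditions, and $C_y,D_y$ are compact. It has a complete solution, but no complete solution that consists only of jumps. □

**Assumption 2.**

(a) $C$ and $D$ are closed, and $G$ is OSC, LB and nonempty-valued on $D$. On $C\times C_y\times\mathbb R$, the map $F$ is OSC, LB and $T_2$-periodic in $\tau_2$, with nonempty convex values.

(b) The function $\phi_1:\mathbb R^n\times\mathbb R^m\times\mathbb R\to\mathbb R^{n_1}\times\{0\}$ is $T_2$-periodic in $\tau_2$ with $\mathsf M[\phi_1]=0$. The functions $\phi_1,\partial_x\phi_1,\partial_y\phi_1$ are continuous, and $\phi_1$ is Lipschitz in $z$, uniformly on compact sets. □

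Let $u(\theta,y,\cdot)$ be the primitive of $\phi_1(\theta,y,\cdot)$ with zero mean. Define
$$\begin{aligned}g(\theta,y,\sigma,v)&:=-(\partial_xu\,\phi_1)(\theta,y,\sigma)-\partial_yu(\theta,y,\sigma)\,v,\\ \kappa(\theta,y,y^+,\sigma)&:=u(\theta,y,\sigma)-u(\theta,y^+,\sigma),\\ E(\theta,y,\sigma)&:=\{(v,f+g(\theta,y,\sigma,v)):v\in\Psi(y),\ f\in F(\theta,y,\sigma)\},\end{aligned}$$
where $\partial_xu$ acts on the $x$-component of $\phi_1$. The values of $E$ are convex because $g$ is affine in $v$.

For frozen $\theta\in C$, the *boundary-layer system* has state $(y,w)\in\mathbb R^m\times\mathbb R^n$ and dynamics
$$\begin{aligned}&y\in C_y,&&(y',w')\in\mathsf M[E(\theta,y,\cdot)],\\ &y\in D_y,&&y^+\in\Gamma(y),\quad w^+=w+\kappa(\theta,y,y^+,\sigma),\quad\sigma\in[0,T_2].\end{aligned}\tag{7}$$
The phase $\sigma$ may be chosen anew at each jump. Let $\mathcal W_L(\theta)$ be the set of all values $w(L,k)$ of solutions of (7) with $w(0,0)=0$.

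**Definition 1.** The *average* of $\mathcal H_\varepsilon$ is $\mathcal H^{\rm ave}=(C,\bar F,D,G)$, where
$$\bar F(\theta):=\bigcap_{L>0}\frac1L\operatorname{con}\mathcal W_L(\theta).\tag{8}$$
□

**Remark 1.** Integration by parts gives $\mathsf M[-\partial_xu\,\phi_1]=\frac12\mathsf M\big[[u,\phi_1]_x\big]$, where $[u,\phi_1]_x=\partial_x\phi_1\,u-\partial_xu\,\phi_1$. This is the usual Lie-bracket term, and its mean does not depend on the choice of primitive.

There are two further effects in (7). The first is the displacement $\kappa$ at jumps. The second is the term $\partial_yu\,v$. It has zero mean when $\Psi$ is single-valued, but otherwise $v$ can oscillate in step with the dither. □

**Lemma 1.** Suppose that Assumptions 1–2 hold.

(a) There is $\Lambda$ such that every solution of (6) jumps at most $\Lambda(L+1)$ times in any interval of length $L$.

(b) The sets $\mathcal W_L(\theta)$ are nonempty and compact, and $\mathcal H^{\rm ave}$ satisfies the basic conditions.

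(c) For each $\theta\in C$ and $\rho>0$, we have $\mathcal W_L(\theta)/L\subset\bar F(\theta)+\rho\mathbb B$ for all large $L$. □

### 4.2 Closeness of Solutions and Stability

**Theorem 1.** Suppose that Assumptions 1–2 hold, and that no solution of $\mathcal H^{\rm ave}$ from the compact set $K_0$ escapes in finite time. For all $T,\rho>0$ there is $\varepsilon^*>0$ with the following property. If $\varepsilon\in(0,\varepsilon^*]$ and $\delta\in[0,\varepsilon^*]$, then every solution of $\mathcal H_{\varepsilon,\delta}$ from $K_0+\varepsilon^*\mathbb B$ is $(T,\rho)$-close to a solution of $\mathcal H^{\rm ave}$ from $K_0$. □

**Definition 2.** The set $\mathcal A$ is *robustly semi-globally practically asymptotically stable* (robustly SGPAS) with basin $\mathcal B_{\mathcal A}$ if each proper indicator $\omega$ admits $\beta\in\mathcal{KL}$ with the following property. For each compact $K_0\subset\mathcal B_{\mathcal A}$ and $\nu>0$, there is $\varepsilon^*>0$ such that (3) holds for all solutions of $\mathcal H_{\varepsilon,\delta}$ from $K_0$ whenever $\varepsilon\in(0,\varepsilon^*]$ and $\delta\in[0,\varepsilon^*]$. The set is *SGPAS* if this is required only for $\delta=0$. □

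**Theorem 2.** Suppose that Assumptions 1–2 hold. If $\mathcal A$ is UAS for $\mathcal H^{\rm ave}$ with basin $\mathcal B_{\mathcal A}$, then it is robustly SGPAS for $\mathcal H_\varepsilon$ with the same basin. □

### 4.3 A Converse Theorem and the Critical Switching Rate

We now take for (6) a clock together with the usual average dwell-time automaton. Let $\mathcal Q$ be finite, $N_\circ\ge1$, and $\lambda>0$. The state is $y=(q,\chi,\tau_1)\in C_y=\mathcal Q\times[0,N_\circ]\times(\mathbb R/T_1\mathbb Z)$, and the dynamics are
$$\begin{aligned}&q'=0,\qquad\chi'\in[0,\lambda],\qquad\tau_1'=1,\\ &q^+\in\mathcal Q\setminus\{q\},\qquad\chi^+=\chi-1,\qquad\tau_1^+=\tau_1\qquad\text{when }\chi\ge1.\end{aligned}\tag{9}$$
If $\mathcal Q$ has one element, we set $D_y=\emptyset$. An $s$-interval of length $L$ contains at most $N_\circ+\lambda L$ switches. Thus the switching rate in the original time is $\eta_1=\lambda/\varepsilon$.

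**Assumption 3.** The automaton is (9), and
$$\phi_1=\phi_{q,1}(\theta,\tau_1,\tau_2),\qquad F=\phi_{q,2}(\theta,\tau_1,\tau_2)+\Phi_q(\theta).$$
The functions $\phi_{q,1},\partial_x\phi_{q,1},\partial_{\tau_1}\phi_{q,1},\phi_{q,2}$ are continuous, periodic in both clocks, and locally Lipschitz in $\theta\in\mathbb R^n$ uniformly in the clocks. Each $\Phi_q$ is OSC and LB on $C$, with nonempty convex values. □

To fit this into (5), we embed the circle in the plane. We then extend $\phi_1$ off $C_y$ so that it is independent of $\chi$ and, near $C_y$, locally constant in $q$. Assumption 1 holds automatically.

We call the system *unconstrained* if $C=\mathbb R^n$, $D=\emptyset$, and each $\Phi_q$ is constant. We say that *the dithers differ at $\theta$* if $\phi_{q,1}(\theta,\cdot,\cdot)\ne\phi_{q',1}(\theta,\cdot,\cdot)$ for some modes $q,q'$.

Write $u_q$ for $u$ in mode $q$, and set
$$\bar h_q(\theta,\tau_1):=\mathsf M\Big[\phi_{q,2}+\tfrac12[u_q,\phi_{q,1}]_x\Big],\qquad\bar f_q:=\frac1{T_1}\int_0^{T_1}\bar h_q\,d\tau_1,\qquad R_q:=\bar f_q+\Phi_q.$$
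Thus $R_q$ is the Lie-bracket average of mode $q$. In this class $\partial_yu\,v=\partial_{\tau_1}u_q$ has zero mean. Hence $\mathcal W_L(\theta)$ consists of the vectors
$$W=\int_0^L\big(\bar h_{q(s)}(\theta,\tau_1^0+s)+\zeta(s)\big)ds+\sum_{i=1}^k(u_{q_{i-1}}-u_{q_i})(\theta,\tau_1^0+s_i,\sigma_i).\tag{10}$$
Here $q(\cdot)$ is generated by (9) and switches from $q_{i-1}$ to $q_i$ at $s_i\in[0,L]$. The phases $\tau_1^0$ and $\sigma_i$ are arbitrary, and $\zeta(s)\in\Phi_{q(s)}(\theta)$. By convexity, $\zeta$ may be taken constant between switches.

**Remark 2.** The systems of [1] satisfy Assumptions 2–3 with one mode and $\Phi_q(\theta)=\{0\}\times\Phi(z)$. Their logic variables are part of $z$. Their vector fields, which are defined near $C$, are extended by a smooth cutoff. Formula (10) then gives $\bar F=\{\bar f\}\times\Phi$, the average of [1].

Thus Theorems 1–2 contain [1, Thms. 1–2]. The statement of [1, Thm. 1] allows initial conditions in $K_0+\rho\mathbb B$, while its proof treats $K_0$. We refer to the proved version, since $\dot x=x$ shows that any enlargement of $K_0$ must shrink as $T$ grows. □

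**Theorem 3.** Suppose that Assumptions 2–3 hold.

(a) Let $\bar\theta$ be a solution of $\mathcal H^{\rm ave}$ with compact domain, and let $\rho,\delta>0$. For all small $\varepsilon$, the system $\mathcal H_{\varepsilon,\delta}$ has a solution $\theta$ with the same domain and initial value such that $\sup|\theta-\bar\theta|\le\rho$. If the system is unconstrained, one can take $\delta=0$.

(b) The set $\mathcal A$ is robustly SGPAS for $\mathcal H_\varepsilon$ with basin $\mathcal B_{\mathcal A}$ if and only if it is UAS for $\mathcal H^{\rm ave}$ with that basin. If the system is unconstrained, both properties are equivalent to SGPAS. □

**Remark 3.** Robustness cannot be dropped from (b). Take $C=[-\frac12,\frac12]\cup\{1\}$, $D=\emptyset$, and $\dot\theta=\varepsilon^{-1}\cos\tau_2+\theta(\theta-1)$. No solution can flow from $1$, and the origin is SGPAS with basin $\mathbb R$. However, $1$ is an equilibrium of the average.

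Also, (a) does not extend to every automaton. If $C_y=\{-1,1\}$, $D_y=\emptyset$, $y'=0$, and $\dot\theta=y$, then $\bar F=[-1,1]$, while the actual velocities are $\pm1$. □

To compare switching rates, write $\bar F^\lambda$ for the map (8) under (9), and define
$$\bar F^0:=\operatorname{con}\bigcup_{q\in\mathcal Q}R_q.$$
A rate $\eta_1(\varepsilon)$ corresponds to (9) with $\lambda=\varepsilon\eta_1(\varepsilon)$.

**Theorem 4.** Suppose that Assumptions 2–3 hold.

(a) If $\varepsilon\eta_1(\varepsilon)\to0$, then Theorems 1 and 2 hold with the average $(C,\bar F^0,D,G)$.

(b) For every $\lambda>0$ and $\theta\in C$, we have $\bar F^0(\theta)\subset\bar F^\lambda(\theta)$. The inclusion is strict if $N_\circ\ge2$ and the dithers differ at $\theta$.

(c) Suppose that $\varepsilon\eta_1(\varepsilon)\to\infty$, the system is unconstrained, and the dithers differ at $\theta_0$. There is $r>0$ such that, for each $T>0$ and all small $\varepsilon$, some solution from $\theta_0$ leaves $\theta_0+r\mathbb B$ by time $T$. Consequently, the conclusion of Theorem 1 with $K_0=\{\theta_0\}$ fails for every candidate average that satisfies the basic conditions. □

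If $\phi_{q,1}$ does not depend on $q$, arbitrary switching can be absorbed into $F=\operatorname{con}\bigcup_q(\phi_{q,2}+\Phi_q)$, and Theorems 1–2 apply at every rate. So the hypothesis on the dithers in (c) is needed.

For dwell-time switching without the intermediate clock, the exact average has a closed form.

**Proposition 1.** Suppose that Assumptions 2–3 hold, $N_\circ=1$, and the data do not depend on $\tau_1$. Let $U_{qq'}(\theta)=\{(u_q-u_{q'})(\theta,\sigma):\sigma\in[0,T_2]\}$. Then $\bar F^\lambda$ is the convex hull of the union of the sets $R_q$ and the sets
$$\frac1k\sum_{i=1}^k\big(R_{q_i}+\lambda U_{q_iq_{i+1}}\big),\tag{11}$$
where $k\ge2$, the modes $q_1,\dots,q_k$ are distinct, and $q_{k+1}=q_1$. □

## 5. Applications to Model-Free Control and Optimization under Fast Switching

### 5.1 Extremum Seeking with a Switching Control Direction

Consider a scalar ES law of the type studied in [8], acting through an unknown sign $q\in\{-1,1\}$ generated by (9):
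$$\dot x=\varepsilon^{-1}q\,\big(J(x)\cos\tau_2+\sin\tau_2\big),\qquad J(x)=x^2/2.\tag{12}$$
Both modes have the Lie-bracket average $-x/2$, so the formula of [1] does not detect the switching. The exact average does.

**Proposition 2.** For (12) and any $N_\circ\ge1$,
$$\bar F^\lambda(x)=-\frac x2+2\lambda\sqrt{1+x^4/4}\;[-1,1].$$
Some nonempty compact set is SGPAS, with some basin, if and only if $\lambda<1/4$. In that case, let
$$x_\pm=\left(\frac{1\pm\sqrt{1-256\lambda^4}}{8\lambda^2}\right)^{1/2}.$$
Then $[-x_-,x_-]$ is SGPAS with basin $(-x_+,x_+)$. The set cannot be reduced, and the basin cannot be enlarged. □

### 5.2 Source Seeking under Fast Spoofing

We return to (4), with $q$ generated by (9). As in [1], the activation-time constraint is enforced by a timer $z\in[0,T_\circ]$, where $T_\circ>0$. It satisfies $\dot z\in[0,\eta_2]$ when $q=1$, and $\dot z\in[0,\eta_2]-1$ otherwise. Thus $C=\mathbb R^2\times[0,T_\circ]$ and $D=\emptyset$.

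**Proposition 3.** Let $J$ be $\mu$-strongly convex with $L_J$-Lipschitz gradient and minimizer $x^\star$. Let $\mathcal A=\{x^\star\}\times[0,T_\circ]$.

(a) If $\varepsilon\eta_1(\varepsilon)\to0$ and $\eta_2<\mu/(\mu+L_J)$, then $\mathcal A$ is robustly SGPAS with basin $\mathbb R^3$.

(b) If $\eta_1=\lambda/\varepsilon$ with $\lambda>0$, $N_\circ\ge2$, and $\sin J(x^\star)\ne0$, then $\mathcal A$ is not SGPAS for any $\eta_2>0$. □

## 6. Analysis and Proofs

### 6.1 Proof of Lemma 1

(a) Suppose that, for every $i$, some solution makes $i$ consecutive jumps within a flow time $1/i$. The points $y^i_1,\dots,y^i_i\in D_y$ from which these jumps start satisfy
$$\operatorname{dist}\big(y^i_{l+1},\Gamma(y^i_l)\big)\le\sup|\Psi(C_y)|/i.$$
A diagonal subsequence gives points $y_l\in D_y$ with $y_{l+1}\in\Gamma(y_l)$ for all $l$. This contradicts Assumption 1. Hence, for some $i$, every interval of length $1/i$ contains fewer than $i$ jumps. Take $\Lambda=i^2$.

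(b), (c) Let $e_p(\theta,y,\sigma)$ be the support function of $E(\theta,y,\sigma)$ in the direction $p$. It is upper semicontinuous and locally bounded. By Fatou's lemma, so is $\mathsf M[e_p]$. Therefore (7), with $\theta\in C$ appended as a constant state, satisfies the basic conditions.

Since $\Psi(y)$ is convex, the $y$-component of a solution of (7) solves (6). By (a), for each compact $K\subset C$ there is $c$ such that
$$\mathcal W_L(\theta)\subset c(L+1)\mathbb B\qquad\forall\theta\in K,\ L>0.\tag{13}$$
By (a) and (P1), the map $\mathcal W_L$ has a closed graph.

By (a), a complete solution of (6) has unbounded flow time. It lifts to a solution of (7) if we take $v=y'(s)$ for all $\sigma$, and take for $f$ the element of $F$ of least norm. So $\mathcal W_L(\theta)$ is nonempty.

Splitting a solution at time $L$ gives $\mathcal W_{L+L'}\subset\mathcal W_L+\mathcal W_{L'}$. Hence the support function $a_L(\theta,p)$ of $\mathcal W_L(\theta)$ is subadditive in $L$. By (13) and Fekete's lemma,
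$$H(\theta,p):=\inf_{L>0}\frac{a_L(\theta,p)}L=\lim_{L\to\infty}\frac{a_L(\theta,p)}L.$$
This limit is finite and sublinear in $p$. By (8), it is the support function of $\bar F(\theta)$, which is therefore nonempty, compact and convex. As an infimum of upper semicontinuous functions, $H$ is upper semicontinuous in $\theta$. Thus $\bar F$ is OSC, and it is LB by (13).

Finally, the functions $a_L(\theta,\cdot)/L$, $L\ge1$, have a common Lipschitz constant. Their convergence is therefore uniform on the unit sphere, which proves (c). ■

### 6.2 Proofs of Theorems 1 and 2

Throughout, $\varepsilon,\delta\le1$. At a jump time of the automaton, $y$ denotes its value after all jumps made at that time.

*Step 1: The Change of Variables.*

**Lemma 2.** Let $K$ be compact and $M_0>0$. There is $M$ with the following property. Let $y$ solve (6), and let $\theta:[t_0,t_1]\to K$ be absolutely continuous with $\dot\theta=\varepsilon^{-1}\phi_1(\theta,y,\tau_2)+f(t)$ and $|f|\le M_0$. Then
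$$\Big|\theta(t_1)-\theta(t_0)-\int_{t_0}^{t_1}\big(f+g(\theta,y,\tau_2,y')\big)dt-\varepsilon\sum\kappa(\theta,y,y^+,\tau_2)\Big|\le M\varepsilon(1+t_1-t_0),\tag{14}$$
where the sum runs over the jumps $y\to y^+$ of the automaton in $(t_0,t_1]$. Moreover,
$$|\theta(t_1)-\theta(t_0)|\le M(t_1-t_0+\varepsilon).\tag{15}$$
Under Assumption 3, the constant in (14) can be chosen independently of $\lambda$. □

*Proof.* Put $\xi=\theta-\varepsilon u(\theta,y,\tau_2)$. The function $u$ is continuously differentiable in $(x,y,\tau_2)$ and locally Lipschitz in $z$. Also $|\dot z|\le M_0$, because $\phi_1$ has no $z$-component. Between jumps of $y$, the function $\xi$ is therefore absolutely continuous, and almost everywhere
$$\frac{du}{dt}=\partial_xu\,\dot x+\varepsilon^{-1}\partial_yu\,y'+\varepsilon^{-2}\phi_1+O(1).$$
The last term is at most $M_0$ times the Lipschitz constant in $z$. It follows that $\dot\xi=f+g+O(\varepsilon)$.

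At a jump of $y$, we have $\xi^+-\xi=\varepsilon\kappa$. Since $\theta-\xi=O(\varepsilon)$, summation gives (14). The constants involve only $M_0$, the bounds on $u$ and $\partial_xu$, and the Lipschitz constant in $z$. Finally, (15) follows from (14) and Lemma 1(a), after increasing $M$. ■

For solutions of $\mathcal H_{\varepsilon,\delta}$ in $K$, we take $M_0$ to be a bound for the inflated map $F_1$ over $K$.

*Step 2: Comparison with the Boundary-Layer System.*

**Lemma 3.** Let $K$ and $M$ be as above, and fix $\theta_*\in C$ and $L\ge1$. There is $r>0$ with the following property. If $\varepsilon,\delta\le r$, and a solution of $\mathcal H_{\varepsilon,\delta}$ flows in $K\cap(\theta_*+r\mathbb B)$ during $[t_0,t_0+\varepsilon L]$, then
$$\theta(t_0+\varepsilon L)-\theta(t_0)\in\varepsilon\big(\mathcal W_L(\theta_*)+(2M+1)\mathbb B\big).$$
□

*Proof.* Otherwise, there are counterexamples with $\varepsilon_i,\delta_i\to0$ and $\theta_i\to\theta_*$ uniformly. Parametrize each of them by $s=(t-t_0)/\varepsilon_i\in[0,L]$. The dither phase is then $\sigma_i(s)=\sigma_i(0)+s/\varepsilon_i$.

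Let $w_i$ start at zero, flow with $w_i'=f_i+g(\theta_i,y_i,\sigma_i,y_i')$, and jump by $\kappa$ when $y_i$ jumps. By (14), it suffices to show that a subsequence of the final values of $w_i$ converges to a point of $\mathcal W_L(\theta_*)$.

By Lemma 1(a), we may assume that the number of jumps is constant. We may also assume that the jump times converge, and that the phases at the jumps converge modulo $T_2$. The flow pieces of $(y_i,w_i)$ are uniformly bounded and have a common Lipschitz constant. Extend each piece by constants to $[0,L]$. Along a further subsequence all pieces converge uniformly, and their limits define a hybrid arc $(y,w)$.

The sets $C_y,D_y$ and the graph of $\Gamma$ are closed, and $\kappa$ is continuous. Hence $(y,w)$ satisfies the jump conditions of (7), and $y\in C_y$ during flows. It remains to verify the differential inclusion.

Fix $p\in\mathbb R^{m+n}$ and an interval $[a,b]$ in the interior of a flow piece. Let $\psi\ge e_p$ be continuous on the compact set $(C\cap(\theta_*+\mathbb B))\times C_y\times(\mathbb R/T_2\mathbb Z)$. By (2) and the uniform continuity of $g$ and $\psi$, uniformly for almost all $s\in[a,b]$,
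$$\langle p,(y_i',w_i')\rangle\le\max_{\theta'\in(\theta_i+\delta_i\mathbb B)\cap C}e_p(\theta',y_i,\sigma_i)+o(1)\le\psi(\theta_*,y(s),\sigma_i(s))+o(1).$$
Integrating and using (1), we obtain
$$\langle p,(y,w)(b)-(y,w)(a)\rangle\le\int_a^b\mathsf M[\psi(\theta_*,y(s),\cdot)]\,ds.$$
Since $e_p$ is upper semicontinuous, it is a decreasing limit of such functions $\psi$. By monotone convergence, the inequality holds with $e_p$ in place of $\psi$.

Now differentiate, and let $p$ range over a countable dense set. This gives $(y',w')\in\mathsf M[E(\theta_*,y,\cdot)]$ almost everywhere. So the final value of $w$ belongs to $\mathcal W_L(\theta_*)$. ■

*Step 3: Construction of a Solution of the Inflated Average.*

**Lemma 4.** For each compact $K$ and $\rho\in(0,1]$ there is $\delta^*>0$ with the following property. If $\varepsilon,\delta\le\delta^*$ and $\theta$ is a solution of $\mathcal H_{\varepsilon,\delta}$ with values in $K$, then $\mathcal H^{\rm ave}_\rho$ has a solution $\tilde\theta$ with the same domain and initial value such that $\sup|\theta-\tilde\theta|\le\rho$. □

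*Proof.* Let $K_1=(K+\mathbb B)\cap C$. If $K_1$ is empty there are no flows, and we take $\delta^*=\rho$ and $\tilde\theta=\theta$. Otherwise, for each $\theta_*\in K_1$, use Lemma 1(c) to choose $L\ge1$ with
$$\mathcal W_L(\theta_*)+(2M+1)\mathbb B\subset L\big(\bar F(\theta_*)+\rho\mathbb B\big).\tag{16}$$
Then choose $r\le\rho/2$ by Lemma 3. By compactness, there are finitely many such triples $(\theta_l,L_l,r_l)$ for which the balls $\theta_l+\frac{r_l}3\mathbb B$ cover $K_1$.

Let $\bar r=\min r_l$ and $\bar L=\max L_l$, and let $\bar M\ge M$ bound all the sets $\bar F(\theta_l)$. Choose $\delta^*\le\bar r/3$ such that $\bar M(\bar L+1)\delta^*\le\bar r/6$.

At the start of each interval $I_j=\{t:(t,j)\in\operatorname{dom}\theta\}$, set $\tilde\theta=\theta$. If $I_j$ has nonempty interior, continue recursively as follows. Suppose that $\tilde\theta(t_0)=\theta(t_0)$. Since $\theta(t_0)\in K\cap C_\delta$, this point is within $2r_l/3$ of some $\theta_l$.

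- If $t_0+\varepsilon L_l\in I_j$, let $\tilde\theta$ interpolate linearly between $\theta(t_0)$ and $\theta(t_0+\varepsilon L_l)$, and restart at $t_0+\varepsilon L_l$.
- Otherwise, let $\tilde\theta$ move with a constant velocity from $\bar F(\theta_l)$ on the rest of $I_j$.

Each full step lasts at least $\varepsilon$, so the construction exhausts $I_j$. By (15), during a step both arcs stay within $\bar r/6$ of $\theta(t_0)$. Hence they stay in $\theta_l+r_l\mathbb B$, and $|\theta-\tilde\theta|\le\bar r/3$.

By Lemma 3 and (16), the velocity of $\tilde\theta$ lies in $\bar F(\theta_l)+\rho\mathbb B$. Since $\theta_l\in C$ and $|\tilde\theta-\theta_l|\le\rho$, the flow conditions of $\mathcal H^{\rm ave}_\rho$ hold.

At a jump we have $|\tilde\theta(t,j)-\theta(t,j)|+\delta\le\rho$. Therefore $\tilde\theta(t,j)\in D_\rho$, and
$$\tilde\theta(t,j+1)=\theta(t,j+1)\in G_\delta(\theta(t,j))\subset G_\rho(\tilde\theta(t,j)).$$
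■

*Step 4: Removing the Restriction to $K$.* For a compact set $S$, define the compact set $K(S)=(S+\mathbb B)\cup\overline{G_1(S)}$. Let $\theta$ be a solution of $\mathcal H_{\varepsilon,\delta}$ that starts in $S$. Suppose that every truncation of $\theta$ with values in $K(S)$ actually has values in $S$. We claim that $\theta$ has values in $S$.

If not, take the first $j$ for which $\theta(\cdot,j)$ has a value outside $S$. Either the first value of this piece is outside $S$, in which case it lies in $G_1(S)$, or the piece reaches a point outside $S$ before leaving $S+\mathbb B$. Truncating there gives a contradiction.

**Proof of Theorem 1.** Assume that $\rho\le1$. Let $\rho'\le\rho/2$ be an inflation level given by (P2) for $(T,\rho/2)$. Let $S$ be a compact set that contains $K_0+\mathbb B$ and the unit neighborhood of the points reached by $\mathcal H^{\rm ave}$ from $K_0$ with $t+j\le T+1$. Apply Lemma 4 to $K(S)$ and $\rho'$, and set $\varepsilon^*=\min\{\rho',\delta^*\}$.

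Restrict a solution $\theta$ from $K_0+\varepsilon^*\mathbb B$ to $t+j\le T$. By Lemma 4 and (P2), any truncation with values in $K(S)$ is $(T,\rho)$-close to an average solution from $K_0$. Such a truncation therefore has values in $S$.

By Step 4, the whole restriction has values in $S$, so it too is $(T,\rho)$-close to an average solution from $K_0$. Restoring the points with $t+j>T$ preserves this property. ■

**Proof of Theorem 2.** Fix $\omega$, the corresponding $\beta$, a compact $K_0\subset\mathcal B_{\mathcal A}$, and $\nu\in(0,1]$. Let
$$S=K_0\cup\big\{\theta\in\mathcal B_{\mathcal A}:\omega(\theta)\le\beta(\max\nolimits_{K_0}\omega,0)+1\big\}.$$
By (P3), choose $\rho\le1$ so that the solutions of $\mathcal H^{\rm ave}_\rho$ from $K_0$ satisfy (3) with $\nu/2$. Decrease $\rho$ so that $S+\rho\mathbb B\subset\mathcal B_{\mathcal A}$, and so that $\omega(\theta)\le\omega(\tilde\theta)+\nu/2$ whenever $\tilde\theta\in S$ and $|\theta-\tilde\theta|\le\rho$.

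Let $\varepsilon^*$ be the constant $\delta^*$ of Lemma 4 for $K(S)$ and $\rho$. The arcs $\theta$ and $\tilde\theta$ in that lemma have the same initial value. Hence every solution from $K_0$ with values in $K(S)$ satisfies (3), and so has values in $S$. By Step 4, this covers all solutions from $K_0$. ■

### 6.3 Proof of Theorem 3

For (a), we first treat a single flow interval $[0,T]$ of $\bar\theta$, with arbitrary initial values of the automaton and of $\tau_2$. Let $K=\bar\theta([0,T])+\mathbb B$. Fix a small $\gamma\in(0,1)$ and put $L=1/\gamma$. The letter $c$ denotes constants that are independent of $\gamma$ and $\varepsilon$.

*Step 1: Reduction to Finitely Many Boundary-Layer Solutions.* Divide $[0,T]$ into equal intervals $P_a$. By continuity of translations in $L^1$,
$$\sum_a\frac1{|P_a|}\int_{P_a}\int_{P_a}|\dot{\bar\theta}(t)-\dot{\bar\theta}(t')|\,dt\,dt'\to0$$
as the mesh tends to zero. We can therefore choose a mesh at most $\gamma$ and points $t_a\in P_a$ such that $b_a:=\dot{\bar\theta}(t_a)\in\bar F(\bar\theta(t_a))$ and $\sum_a\int_{P_a}|\dot{\bar\theta}-b_a|\le\gamma$.

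By (8), $b_a$ is a convex combination of finitely many points of $\mathcal W_L(\bar\theta(t_a))/L$. These points are bounded by $c$, by (13). Subdivide $P_a$ in proportion to the coefficients.

This gives a finite partition into intervals $P$, each with a point $\theta_P\in\bar\theta([0,T])$ and a vector $W_P\in\mathcal W_L(\theta_P)$. Let $b(t)=W_P/L$ on $P$. Then
$$|\bar\theta(t)-\theta_P|\le c\gamma\ \text{ on }P,\qquad\Big|\bar\theta(t)-\bar\theta(0)-\int_0^tb\Big|\le c\gamma\ \text{ on }[0,T].\tag{17}$$
Fix a representation (10) of each $W_P$, with $\zeta$ constant between switches.

*Step 2: Construction of the Switching Signal.* Let the timer $\chi$ always grow at rate $\lambda$ until it saturates at $N_\circ$. On each interval $P$, repeat the following two-part block, and cut off the last block at the end of $P$. Durations are given in the time $s$.

The first part prepares the automaton. Wait for $N_\circ/\lambda$, and switch to the initial mode of the representation if necessary. Wait for $N_\circ/\lambda$ again, and then wait until $\tau_1\equiv\tau_1^0$. This takes at most $2N_\circ/\lambda+T_1$ and ends with $\chi=N_\circ$. During this part, use a fixed $\zeta\in\Phi_q(\theta_P)$ in each mode $q$.

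The second part copies the modes and the values of $\zeta$ from (10). Measured from the start of this part, the switches are made at times $s_i+\varepsilon d_i$, where $d_0=0$ and $d_i-d_{i-1}\in[0,T_2)$. A delay $\varepsilon d_i$ advances $\tau_2$ by $d_i$. We can thus choose the $d_i$ successively so that $\tau_2\equiv\sigma_i$ at the $i$th switch. The copy ends at $L+\varepsilon d_k$.

This signal is admissible. The timer values just before consecutive switches satisfy $\chi_{i+1}=\min\{N_\circ,\chi_i-1+\lambda\Delta_i\}$, where $\Delta_i$ is the gap between the switches. The copy starts with a full timer, and no gap has been shortened. By induction, its timer values are at least those of the original signal, and hence at least $1$.

*Step 3: The Displacement Produced by the Signal.* Keep these signals $q(\cdot)$ and $\zeta(\cdot)$ fixed. For a path $\vartheta$ in $K$, define
$$\mathcal I[\vartheta](t)=\int_0^t(\phi_{q,2}+g+\zeta)\,dt'+\varepsilon\sum_{0<t_i\le t}\kappa,$$
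where $t_i$ are the switching times and the state argument of $\phi_{q,2}$, $g$ and $\kappa$ is $\vartheta$.

Take $\vartheta=\theta_P$ on $P$. By (1) and continuity, the increment of $\mathcal I$ over a copy is $\varepsilon(W_P+o(1))$. This holds uniformly over all copies, since there are finitely many representations and (1) is uniform in the phase. The increment over a preparation is at most $c\varepsilon$.

A full block lasts $\varepsilon L'$ with $L\le L'\le L+c$ for small $\varepsilon$. Its increment therefore differs from $\varepsilon L'W_P/L$ by at most $c\varepsilon$. There are at most $T/(\varepsilon L)$ full blocks, so these errors sum to at most $c\gamma$. Up to any time $t$, each $P$ also contains at most one incomplete block, whose error is at most $c\varepsilon L$.

Replacing $\theta_P$ by $\bar\theta$ changes $\mathcal I$ by at most $c\gamma$. This follows from (17), the Lipschitz conditions, and the bound $N_\circ+\lambda T/\varepsilon$ on the number of switches. Hence, for small $\varepsilon$,
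$$\sup_{t\le T}\big|\bar\theta(t)-\bar\theta(0)-\mathcal I[\bar\theta](t)\big|\le c\gamma.\tag{18}$$

*Step 4: The Approximating Solution.* Let $\theta$ solve $\dot\theta=\varepsilon^{-1}\phi_{q,1}+\phi_{q,2}+\zeta(t)$ with $\theta(0)=\bar\theta(0)$. Put $\Delta(t)=\max_{[0,t]}|\theta-\bar\theta|$, and consider the times at which $\Delta(t)\le1$.

Each interval $[a\varepsilon,(a+1)\varepsilon)$, $a\in\mathbb Z_{\ge0}$, contains at most $N_\circ+\lambda$ switches. Since $\Delta$ is nondecreasing, comparing each such interval with the next one gives
$$\varepsilon\sum_{t_i\le t}\Delta(t_i)\le(N_\circ+\lambda)\Big(\int_0^t\Delta+2\varepsilon\Big).$$
Thus $|\mathcal I[\theta](t)-\mathcal I[\bar\theta](t)|\le c\int_0^t\Delta+c\varepsilon$. Together with (14) and (18), this yields
$$\Delta(t)\le c(\gamma+\varepsilon)+c\int_0^t\Delta.$$
By Gronwall's inequality, for small $\gamma$ and then small $\varepsilon$, the solution exists on $[0,T]$ and $\Delta(T)\le c\gamma$.

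On $P$ we now have $|\theta-\theta_P|\le c\gamma$ and $\phi_{q,2}(\theta,\tau_1,\tau_2)+\zeta\in F(\theta_P,y,\tau_2)+c\gamma\mathbb B$. Choose $\gamma$ with $c\gamma\le\min\{\rho,\delta\}$. Then $\theta$ satisfies the flow conditions of $\mathcal H_{\varepsilon,\delta}$. If the system is unconstrained, then $\zeta\in\Phi_q(\theta)$, and $\theta$ solves $\mathcal H_\varepsilon$ itself.

At a jump of $\bar\theta$, set $\theta(t,j+1)=\bar\theta(t,j+1)$. This is allowed by (2), because $|\theta(t,j)-\bar\theta(t,j)|\le\delta$. Repeat the construction on the next flow interval, starting from the current values of the automaton and of $\tau_2$. The domain contains finitely many intervals, so (a) follows.

*Step 5: Proof of (b).* Sufficiency of UAS is Theorem 2. Conversely, let $\omega$ and $\beta$ be as in Definition 2. Let $\bar\theta$ be an average solution from $\mathcal B_{\mathcal A}$, and fix $(t,j)\in\operatorname{dom}\bar\theta$ and $\nu>0$. Take $\varepsilon^*$ for $K_0=\{\bar\theta(0,0)\}$.

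Apply (a) to the truncation of $\bar\theta$ at $(t,j)$, with $\delta=\varepsilon^*$ and $\rho\to0$. It shows that $\bar\theta(t,j)$ is a limit of points of the compact set
$$\{\theta\in\mathcal B_{\mathcal A}:\omega(\theta)\le\beta(\omega(\bar\theta(0,0)),t+j)+\nu\}.$$
Since $\nu$ is arbitrary, $\mathcal A$ is UAS. For unconstrained systems the same argument works with $\delta=0$, so SGPAS suffices. ■

### 6.4 Proof of Theorem 4

(a) By periodicity, the integral of $\bar h_q-\bar f_q$ over any $\tau_1$-interval is bounded, uniformly for $\theta$ in a compact set. Therefore (10) gives $W\in L\bar F^0(\theta)+c(k+1)\mathbb B$, where $k\le N_\circ+\lambda L$ and $c$ does not depend on $\lambda$. Letting $L\to\infty$, we obtain
$$\bar F^\lambda(\theta)\subset\bar F^0(\theta)+c\lambda\mathbb B.$$

Given $K$ and $\rho\le1$, choose $\lambda$ so that $c\lambda\le\rho/2$ on $(K+\mathbb B)\cap C$. For small $\varepsilon$, every signal of rate $\eta_1(\varepsilon)$ is admissible for this $\lambda$. Lemma 4, applied with $\rho/2$, then produces a solution of the $\rho$-inflation of $(C,\bar F^0,D,G)$.

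So the conclusion of Lemma 4 holds for this average, which satisfies the basic conditions. The proofs of Theorems 1–2 use no other property of the average.

(b) Signals without switches and Lemma 1(c) give $R_q\subset\bar F^\lambda$. Hence $\bar F^0\subset\bar F^\lambda$.

Suppose that the dithers differ at $\theta$. Choose $p$ such that the functions $\langle p,u_q(\theta,\cdot,\cdot)\rangle$ are not all equal. Let $b\in R_q(\theta)$, for a suitable $q$, maximize $\langle p,\cdot\rangle$ over $\bar F^0(\theta)$. There are $q'$ and $\tau_1^*$ for which $\langle p,(u_q-u_{q'})(\theta,\tau_1^*,\cdot)\rangle$ is not identically zero. This function has zero mean, so its maximum exceeds its minimum by some $a>0$.

Choose an integer $l$ with $lT_1\lambda\ge2$. In (10), remain in mode $q$, except for two instantaneous switches $q\to q'\to q$ at $\tau_1^*$ once every $l$ periods. This is admissible because $N_\circ\ge2$. Use the maximizing phase for the first switch and the minimizing phase for the second. By Lemma 1(c),
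$$\max\langle p,\bar F^\lambda(\theta)\rangle\ge\langle p,b\rangle+\frac a{lT_1}.$$

(c) Choose a unit vector $p$ and modes $q,q'$ such that $U=\langle p,u_q-u_{q'}\rangle$ is not identically zero at $\theta_0$. Since $U$ is continuous and has zero mean in $\tau_2$, there are $a,r>0$, phases $\sigma_\pm$, and a closed arc $A$ of length $\alpha\in(0,T_1)$ such that
$$\pm U(\theta,\tau_1,\sigma_\pm)\ge a\qquad\text{if }|\theta-\theta_0|\le r,\ \tau_1\in A.$$

Fix $T,\lambda>0$ and alternate between $q$ and $q'$, starting with a full timer. Make each switch at the first time, at least $\varepsilon/\lambda$ after the previous one, at which $\tau_1\in A$ and $\tau_2$ has the required phase. This phase is $\sigma_+$ when leaving $q$ and $\sigma_-$ when leaving $q'$.

For small $\varepsilon$ we have $\varepsilon\eta_1(\varepsilon)\ge\lambda$ and $\varepsilon T_2\le1/\lambda$. The signal is then admissible, and each full passage of $\tau_1$ through $A$ contains at least $\lfloor\alpha\lambda/2\rfloor$ switches. Consider the corresponding solution from $\theta_0$, using a fixed element of each $\Phi_q$. If it stays in $\theta_0+r\mathbb B$ on $[0,T]$, then $\langle p,\kappa\rangle\ge a$ at every switch, and (14) gives
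$$r\ge\langle p,\theta(T)-\theta_0\rangle\ge\frac{aT}{T_1}\lfloor\alpha\lambda/2\rfloor-cT-o(1).$$
Here $c$ is independent of $\lambda$, because $g$ does not involve $\chi'$. For large $\lambda$ this is impossible.

Finally, consider any HDS that satisfies the basic conditions. Its flow map is bounded near $\theta_0$, so its solutions need a fixed positive time to move a distance $r/2$ from $\theta_0$ with $j=0$. Closeness therefore fails for small $\rho$. ■

### 6.5 Proofs of Propositions 1–3

**Proof of Proposition 1.** Let $Z$ be the convex hull in the statement, evaluated at $\theta$. It is compact. Repeating a cycle with dwell time $1/\lambda$ realizes any point of (11) as a long-run velocity. Lemma 1(c) and Theorem 4(b) then give $Z\subset\bar F^\lambda(\theta)$.

For the reverse inclusion we use the standard decomposition of a walk into cycles. Write (10) as
$$W=\sum_{i=0}^k\ell_ib_i+\sum_{i=0}^{k-1}\kappa_i,$$
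where $b_i\in R_{q_i}$, $\kappa_i\in U_{q_iq_{i+1}}$, and the durations $\ell_i$ sum to $L$. Since $N_\circ=1$, we have $\ell_i\ge1/\lambda$ for $1\le i<k$. For these $i$, assign the time $1/\lambda$ and the displacement $b_i/\lambda+\kappa_i$ to the edge $q_i\to q_{i+1}$.

The walk $q_1,\dots,q_k$ splits into simple cycles and fewer than $|\mathcal Q|$ further edges. Each cycle contributes its duration times a point of (11). The unassigned time contributes velocities from the sets $R_q$. The remaining edges and $\kappa_0$ contribute a bounded amount. Hence $W\in LZ+c\mathbb B$, and $\bar F^\lambda(\theta)\subset Z$. ■

**Proof of Proposition 2.** Here $u_q=q(J\sin\tau_2-\cos\tau_2)$ and $\bar h_q=-x/2$. Each switch in (10) contributes an arbitrary point of $2\sqrt{1+J^2}\,[-1,1]$. The largest number of switches in time $L$ is $\lambda L+O(1)$. This proves the formula for $\bar F^\lambda$.

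The system is unconstrained, so SGPAS is equivalent to UAS of the average by Theorem 3(b). We have
$$0\in\bar F^\lambda(x)\iff4\lambda^2x^4-x^2+16\lambda^2\ge0.$$
If $\lambda\ge1/4$, every point is a constant solution of the average. An open basin always contains a point outside the compact set, so no nonempty compact set is UAS.

If $\lambda<1/4$, the constant solutions are exactly the points with $|x|\le x_-$ or $|x|\ge x_+$. At all other points,
$$\frac d{dt}|x|\le-\frac{|x|}2+2\lambda\sqrt{1+x^4/4}<0.$$
Thus $[-x_-,x_-]$ is stable and attractive with basin $(-x_+,x_+)$, and it is UAS by (P3). The constant solutions rule out a smaller set or a larger basin. ■

**Proof of Proposition 3.** For (4) we have $u_q=\mathbf e\sin(\tau_2+qJ)$, and the $x$-component of $g$ is
$$-q\,\mathbf e\mathbf e^\top\nabla J\cos^2(\tau_2+qJ)-\mathbf e'(\tau_1)\sin(\tau_2+qJ).\tag{19}$$
Averaging over both clocks gives $\bar f_q=(-\frac q4\nabla J,0)$.

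(a) Put $a=(\mu+L_J)/2$ and $V=(J(x)-J(x^\star))e^{az}$. The assumptions on $J$ imply
$$2\mu(J-J(x^\star))\le|\nabla J|^2\le2L_J(J-J(x^\star)).$$
Along velocities in $R_1$, we obtain $\dot V\le(-\mu/2+a\eta_2)V$. Along velocities in $R_0$ or $R_{-1}$, we obtain $\dot V\le(L_J/2+a(\eta_2-1))V$, which is the same bound.

This bound extends to the convex hull $\bar F^0$, and its coefficient is negative. On $C$, the function $V$ is bounded above and below by positive multiples of $|x-x^\star|^2$. So $\mathcal A$ is UAS with basin $\mathbb R^3$, and Theorem 4(a) applies.

(b) Start from $x=x^\star$, $z=T_\circ$, $q=1$, $\chi=N_\circ$, and $\tau_1=\tau_2=0$. Choose an integer $l$ with $2\pi l\lambda\ge3$. After each time $2\pi l\varepsilon i$, $i\ge1$, wait until $\tau_2\in2\pi\mathbb Z$. Then switch to $q=-1$, and switch back $\pi\varepsilon^2$ later.

For small $\varepsilon$, both timers permit each attack and can be refilled between attacks. So the signal is admissible for any $\eta_2>0$. Spoofing is active for a fraction $O(\varepsilon)$ of the time.

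Suppose that $\mathcal A$ is SGPAS. Then, for each small $\nu>0$ and all small $\varepsilon$, this solution satisfies $|x(t)-x^\star|\le\nu$ on $[0,1]$. We evaluate (14) on that interval.

The first term of (19) is $O(\nu)$. In the second term, replacing $qJ(x)$ by $J(x^\star)$ changes the integral by $O(\nu+\varepsilon)$, and the resulting oscillatory integral is $O(\varepsilon)$. There are $1/(2\pi l\varepsilon)+O(1)$ attacks, and each contributes $\varepsilon\big(4\,\mathbf e(0)\sin J(x^\star)+O(\nu+\varepsilon)\big)$. Therefore
$$x(1)-x^\star=\frac2{\pi l}\,\mathbf e(0)\sin J(x^\star)+O(\nu+\varepsilon).$$
This contradicts $|x(1)-x^\star|\le\nu$ when $\nu$ and $\varepsilon$ are small. ■

## 7. Conclusions

Second-order averaging extends to hybrid inclusions driven by compact, well-posed automata that make on the order of $1/\varepsilon$ jumps per unit time. The average must then include the displacement that each jump gives to the center of the oscillation. For average dwell-time switching with Lipschitz data, this average is exact, and its stability characterizes robust practical stability. In that class the convexified Lie-bracket formula remains valid at all rates $o(1/\varepsilon)$, and this range cannot be extended to rates of order $1/\varepsilon$ in general.

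The results keep the fastest oscillation periodic and give no convergence rates. The converse is proved only for the switching class. Rates of convergence, and automata whose data depend on the slow state, remain to be studied.

## References

[1] M. Abdelgalil and J. I. Poveda, On Lie-bracket averaging for a class of hybrid dynamical systems with applications to model-free control and optimization, arXiv:2308.15732. Journal version in *IEEE Trans. Automat. Control*, 2025.

[2] M. Abdelgalil and J. I. Poveda, Initialization-free Lie-bracket extremum seeking in $\mathbb R^n$, arXiv:2401.11319.

[3] M. Abdelgalil and J. I. Poveda, Hybrid minimum-seeking in synergistic Lyapunov functions: Robust global stabilization under unknown control directions, arXiv:2408.04882.

[4] M. Abdelgalil and J. I. Poveda, On event-triggered extremum seeking via standard and Lie-bracket averaging: A hybrid dynamical systems approach, arXiv:2512.09113.

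[5] H. Abdelfattah, S. A. Eisa, and P. Stechlinski, Nonsmooth higher-order averaging theory with application to extremum seeking optimization and control, arXiv:2606.00969.

[6] R. J. Aumann, Integrals of set-valued functions, *J. Math. Anal. Appl.* 12, 1965.

[7] Y. Chitour, I. Haidar, P. Mason, and M. Sigalotti, Upper and lower bounds for the maximal Lyapunov exponent of singularly perturbed linear switching systems, arXiv:2205.07699.

[8] H.-B. Dürr, M. S. Stanković, C. Ebenbauer, and K. H. Johansson, Lie bracket approximation of extremum seeking systems, *Automatica* 49, 2013.

[9] V. Gaitsgory, Suboptimization of singularly perturbed control systems, *SIAM J. Control Optim.* 30, 1992.

[10] R. Goebel, R. G. Sanfelice, and A. R. Teel, *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*, Princeton University Press, 2012.

[11] G. Grammel, Averaging of singularly perturbed systems, *Nonlinear Anal.* 28, 1997.

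[12] J. Kurzweil and J. Jarník, Limit processes in ordinary differential equations, *Z. Angew. Math. Phys.* 38, 1987.

[13] C. Labar, C. Ebenbauer, and L. Marconi, Extremum seeking with intermittent measurements: A Lie-brackets approach, arXiv:2204.03704.

[14] S. Pokhrel and S. A. Eisa, Higher-order Lie bracket approximation and averaging of control-affine systems with application to extremum seeking, *Automatica* 188, 2026.

[15] R. Suttner and S. Dashkovskiy, Robustness properties of a large-amplitude, high-frequency extremum seeking control scheme, arXiv:2009.14676.

[16] A. R. Teel and D. Nešić, Averaging for a class of hybrid systems, *Dynamics of Continuous, Discrete and Impulsive Systems* 17, 2010.

[17] W. Wang, A. R. Teel, and D. Nešić, Averaging in singularly perturbed hybrid systems with hybrid boundary layer systems, *IEEE Conference on Decision and Control*, 2012.
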